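\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ini}{\mathrm{ini}}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf Data-Driven Prediction with One Noisy Output: Valid Confidence Regions and Near-Optimality at Every Complex Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions for signal-matrix predictors depend on an unknown free-response matrix, and they treat the combination of data columns as if it were independent of the noise. In this paper, both difficulties are removed for single-output linear systems with Gaussian output noise of known variance, given one open-loop record and bounds on the lag and the coefficients. One convex program of polynomial size yields an ellipsoid that covers the multi-step response with prescribed probability, for all future inputs at once. No stability, controllability, excitation, or signal-to-noise condition is needed. When the past window equals the lag bound, the ellipsoid is also nearly as narrow as possible at every system, for every input, and in every direction. Specifically, any region that is valid for complex-coefficient systems is comparably wide with constant probability, once its noise level and coefficient bound are enlarged by a factor polynomial in the dimensions and polylogarithmic in the data length. A related predictor attains the local minimax mean-squared error in the same sense. Against regions that need only be valid for real systems, the width comparison is proved under a Cram\'er--Rao condition. Longer past windows are covered at the cost of an additive term.
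\end{abstract}

\section{Introduction}

A predictive controller needs both a forecast of the system response and a statement of how wrong the forecast may be. For noise-free linear systems, the fundamental lemma \cite{willems} supplies an exact forecast as a linear combination of recorded trajectories, and this is the basis of data-enabled predictive control \cite{deepc}. Noise-free prediction without persistent excitation is studied in \cite{stevens}.

For Gaussian output noise, Yin, Iannelli, and Smith \cite{yin} posed two questions: which region contains the true response with a given probability, and which predictor has the smallest mean-squared error (MSE)? Their answers were later used for constraint tightening \cite{yin2}. They involve the unknown free-response matrix $\Gamma$, for which an estimate is substituted. They also treat the combination vector as independent of the noise from which it is computed. As shown in Section~\ref{sec:ex}, the coverage can then be arbitrarily small even with the true $\Gamma$.

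Subsequent guarantees hold in restricted regimes. The computable bounds of \cite{kaviani} require bounded noise that is small relative to a singular value of the signal matrix. The confidence bound of \cite{sasfi} requires independent Gaussian trajectories. Sign-perturbed sums \cite{sps} give exact parameter regions, which are generally nonconvex for output-error models. Global output-error fitting is possible through a semidefinite hierarchy of growing degree \cite{sor}. For autonomous signals, tractable and nearly minimax denoising is available \cite{ostrovskii}. These results do not provide a tractable prediction region whose size matches what a given finite experiment can reveal.

In this paper, such a region is constructed for single-output systems with Gaussian output noise of known variance $\sigma^2$, lag at most $n$, and coefficient norm at most $R$. The data are one open-loop record of length $T$ and a past window of length $n$. The benchmark is the modulus $\omega_h(r,R)$. It is the largest change of the response, in direction $h$, caused by a complex-coefficient system that changes the noise-free measurements by at most $r$. Any valid region for this class has width at least $\omega_h(\sigma/2,R)$ with constant probability. With probability $p$, the proposed ellipsoid contains the response and has width at most
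\begin{equation}
10\,\omega_h(\kappa\sigma,\kappa R),\quad
\kappa=c_0\,n^{3/2}(n_u+1)L'\ln^2\frac{6T^2}{1-p},
\label{eq:kappa}
\end{equation}
where $n_u$ is the number of inputs, $L'$ is the horizon, and $c_0$ is an absolute constant. The factor $\kappa$ does not depend on the poles, the input signal, the noise level, or $R$.

In addition, a predictor is obtained whose MSE is within a constant of the local minimax risk of the complex class at $(\kappa\sigma,\kappa R)$. Coverage and the bound (\ref{eq:kappa}) hold for real systems without further conditions. The comparison with methods designed only for real systems needs a Cram\'er--Rao condition, and longer windows add a term of order $\kappa\sigma$.

Several ingredients are borrowed. The modulus is that of \cite{donoho}, in the local form of \cite{cai}. Testing a candidate equation against its own variance goes back to \cite{ar}, simultaneous tests on intervals follow \cite{ds}, and the transient identity is from \cite{pintelon}. Complex Gaussian rounding of quadratic constraints appears in \cite{luo}, and a related lifting of denominators in \cite{sou}. The main new steps are Lemmas~\ref{lm:res} and~\ref{lm:avg}. Together they show that every feasible point of the relaxation predicts an exact average of the responses of systems that fit the data.

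\textit{Notation.} The conjugate transpose is written $X^*$, the pseudoinverse $X^\dagger$, and the Euclidean and Frobenius norms $\norm{\cdot}$ and $\norm{\cdot}_F$. Vertical stacking is written $\col(\cdot)$. The circular complex Gaussian law is $\CN(\mu,X)$. Throughout, $\ell=\ln(eT)$ and $K=L'+1$.

\section{The Data-Driven Prediction Problem}

\subsection{Problem Statement}

Let $\F$ be $\R$ or $\C$. A linear time-invariant system over $\F$ with $n_u\ge0$ inputs, one output, and lag at most $n\ge1$ has noise-free trajectories satisfying
\begin{equation}
\sum_{j=0}^n a_jy_{t-j}=\sum_{j=0}^n b_ju_{t-j},\qquad a_0=1,
\label{eq:sys}
\end{equation}
with $b_j\in\F^{1\times n_u}$. Write $a(z)=\sum_ja_jz^j$ and $b(z)=\sum_jb_jz^j$. A finite sequence is a trajectory of $(a,b)$ if (\ref{eq:sys}) holds whenever all its terms are defined.

The offline record is $(u^d,y^d)$, of length $T$, where $y^d=y^{d,0}+w^d$ and $(u^d,y^{d,0})$ is a trajectory. The past window is $(\bu_\ini,\by_\ini)$, of length $L_0$, where $\by_\ini=\by_\ini^0+w_\ini$. The recorded inputs are deterministic and known. The noise samples are i.i.d.\ $\mathcal N(0,\sigma^2)$ if $\F=\R$ and $\CN(0,\sigma^2)$ if $\F=\C$. The target is the noise-free response $\by_0$ to a future input $\bu$ of length $L'$. We assume $T\ge L=L_0+L'$.

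Except in Section~\ref{sec:long}, we take $L_0=n$. Thus the window length serves as the lag bound, as in \cite{yin}. Iterating (\ref{eq:sys}) gives
\begin{equation}
\by_0=F(a,b)\col(\bu_\ini,\bu,\by_\ini^0),
\end{equation}
where the entries of $F$ are polynomials of degree at most $L'$ in the coefficients. The last $n$ columns of $F$ form $\Gamma(a,b)$.

For fixed inputs, an \emph{instance} is a tuple $(a,b,y^{d,0},\by_\ini^0)$ as above. The class $\mathcal I_\F(R)$, $0<R<\infty$, consists of the instances over $\F$ for which $(a_1,\dots,a_n,b_0,\dots,b_n)$ has norm at most $R$. The true instance lies in this class and has coefficients $(a^0,b^0)$.

\subsection{Limits on the Prediction Accuracy}

The distance between two instances is the Euclidean distance between their vectors $\col(y^{d,0},\by_\ini^0)$. For $h\in\C^{L'}$, define
\begin{equation}
\omega_h^\F(r,R)=\max|h^*(\by_0'-\by_0)|,
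\end{equation}
where $\by_0'$ ranges over the responses of the instances in $\mathcal I_\F(R)$ within distance $r$ of the true one. This set is compact. Let $\omega^\F=\max_{\norm h=1}\omega_h^\F$.

The width of a set is $\wid_h\mathcal Y=\sup_{y,y'\in\mathcal Y}|h^*(y-y')|$. The local minimax MSE is
\begin{equation*}
\mathcal M_\F(\sigma,R)=\sup\inf_{\tilde\by}\max\big\{\E\norm{\tilde\by-\by_0}^2,\E'\norm{\tilde\by-\by_0'}^2\big\}.
\end{equation*}
The supremum is over a second instance in $\mathcal I_\F(R)$, with expectation $\E'$, and the infimum is over all predictors. This is the risk that remains when the truth is known to be one of two instances.

\begin{lm}
\label{lm:low}
If a region has coverage at least $0.9$ on all of $\mathcal I_\F(R)$ at noise level $\sigma$, then at the true instance its width in direction $h$ is at least $\omega_h^\F(\sigma/2,R)$ with probability at least $0.4$. Moreover, for all $r\ge0$,
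\begin{equation}
\omega^\F(r,R)^2\le 8\,e^{r^2/\sigma^2}\mathcal M_\F(\sigma,R).
\label{eq:low}
\end{equation}
\end{lm}
\begin{proof}
This is the standard two-point argument \cite{tsybakov}. Instances at distance at most $r$ have Kullback--Leibler divergence at most $r^2/\sigma^2$. For $r=\sigma/2$, Pinsker's inequality bounds their total variation distance by $0.36$. The region therefore contains both responses with probability at least $1-0.2-0.36$.

By the Bretagnolle--Huber inequality, the minimum of the two densities has integral at least $\frac12e^{-r^2/\sigma^2}$. The two squared errors always sum to at least $\frac12\norm{\by_0'-\by_0}^2$, which gives (\ref{eq:low}).
\end{proof}

\begin{rmk}
Some prior bound is unavoidable. If the true lag is below $n$, multiply both sides of (\ref{eq:sys}) by $1-\lambda z$ with $\lambda\ge2$, and add $\frac r2\lambda^{t+1}$ to the online trajectory, whose window ends at $t=-1$. The new instance is within distance $r$, while its next output changes by $r\lambda/2$. Hence the modulus diverges as $R\to\infty$.
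\end{rmk}

\subsection{Signal-Matrix Predictors}

The predictors in \cite{yin} are $Y_fg$, where $\col(U_p,U_f,Y_p,Y_f)$ is a signal matrix split into past and future rows. For a fixed $g$, the offline noise contributes the covariance
\begin{equation}
[-\Gamma\ \ \mathbb I]\,\Sigma_g\,[-\Gamma\ \ \mathbb I]^*,
\label{eq:yin}
\end{equation}
where $\Sigma_g$ is the covariance of $\col(Y_p,Y_f)g$. Two properties of (\ref{eq:yin}) are used below. It is exact when $g$ depends only on the inputs. It is also linear in the pairwise products of the entries of $[-\Gamma\ \ \mathbb I]$, so these products can be decision variables.

\section{Confidence Region Analysis}

In this section, a family of noise-independent combinations is used to define a convex set of lifted models. An ellipsoid is derived from this set, and its width is then compared with the modulus.

\subsection{Tests on Frequency Bands}

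Let $\zeta_k=\exp(i\pi(2k+1)/T)$, $0\le k<T$, be the roots of $z^T+1$. The transform $Y_k=T^{-1/2}\sum_{t=0}^{T-1}y_t^d\zeta_k^t$ is unitary. Define $U_k$, $Y_k^0$, and $W_k$ from $u^d$, $y^{d,0}$, and $w^d$ in the same way.

Let $c$ be a polynomial of degree less than $n$. Collect the coefficients of $(a,b,c)$ in $\theta\in\C^d$, where $d=(n+1)(n_u+1)+n$. The first entry is $a_0$, which is left free for the moment. The norm of $(a_1,\dots,a_n,b)$ is written $\norm\theta_{ab}$. Define the linear forms
\begin{equation}
\varepsilon_k(\theta)=a(\zeta_k)Y_k-b(\zeta_k)U_k-c(\zeta_k),
\end{equation}
and let $\varepsilon_k^0(\theta)$ be the same with $Y_k^0$ in place of $Y_k$.

When $a(z)y(z)-b(z)u(z)$ is reduced modulo $z^T+1$, its coefficients of degree $n,\dots,T-1$ are the residuals of (\ref{eq:sys}). Hence a record is a trajectory of $(a,b)$ if and only if all its $\varepsilon_k$ vanish for some $c$. In particular, there is $\theta^0=(a^0,b^0,c^0)$ with $\varepsilon^0(\theta^0)=0$.

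A \emph{band} $I$ is a nonempty set of consecutive indices in $\{0,\dots,T-1\}$. Let $V_I\subseteq\C^I$ be spanned by the vectors
\begin{equation}
(\zeta_k^j)_{k\in I},\quad(\zeta_k^jU_{k,l})_{k\in I},\qquad0\le j\le2n,\ 1\le l\le n_u,
\end{equation}
and define $V_I'$ likewise with $-n\le j\le2n$. Their dimensions are at most $m=(2n+1)(n_u+1)$ and $2m$, and $d\le m$. Let $\Pi_I$ and $\Pi_I'$ be the orthogonal projectors, applied after restriction to $I$. They depend only on the inputs, and $\Pi_I=1$ if $I$ is a singleton.

For $X\succeq0$, write $\E_X$ for the expectation over an auxiliary $\theta\sim\CN(0,X)$, with the data held fixed. Put $q_k=\E_X|a(\zeta_k)|^2$. Let $\mathcal X(\nu)$ be the set of Hermitian $d\times d$ matrices satisfying
\begin{equation}
\begin{split}
&X\succeq0,\quad X_{11}=1,\quad\E_X\norm\theta_{ab}^2\le R^2,\\
&\E_X\norm{\Pi_I\varepsilon(\theta)}^2\le\nu^2\sum_{k\in I}(\Pi_I)_{kk}\,q_k\quad\text{for all bands }I.
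\end{split}
\label{eq:sdp}
\end{equation}
All the expectations are linear in $X$, so $\mathcal X(\nu)$ is convex. It is compact, because the singleton bands bound $c$ once $(a,b)$ is bounded. For $X=\theta\theta^*$ and $\nu=\sigma$, the last right-hand side is the one-step variance (\ref{eq:yin}), summed over the combinations given by an orthonormal basis of $V_I$.

Write $aW$ for the vector $(a(\zeta_k)W_k)_k$. Let $\nu_0$ be the least $\nu\ge0$ such that $\norm{w_\ini}^2\le n\nu^2$ and, for every band,
\begin{equation}
\begin{split}
\norm{\Pi_I(a^0W)}^2&\le\nu^2\sum_{k\in I}(\Pi_I)_{kk}|a^0(\zeta_k)|^2,\\
\norm{\Pi_I'W}^2&\le2m\nu^2.
\end{split}
\label{eq:noise}
\end{equation}

\begin{lm}
\label{lm:noise}
If $\nu\ge\nu_0$, then $\theta^0\theta^{0*}\in\mathcal X(\nu)$. For $t\ge0$,
\begin{equation}
\Pr\big(\nu_0^2>4\sigma^2(\ln(6T^2)+t)\big)\le e^{-t}.
\label{eq:tail}
\end{equation}
\end{lm}
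\begin{proof}
The first claim follows from $\varepsilon(\theta^0)=a^0W$.

At most $4T^2$ inequalities define $\nu_0$. Each has the form $G\le\nu^2v$, where $v$ is deterministic and $G$ is a nonnegative Gaussian quadratic form with mean at most $\sigma^2v$. If $v=0$, then $G=0$. Otherwise, diagonalization and Jensen's inequality give $\E\exp(G/(4\sigma^2v))\le\sqrt2$. Markov's inequality and a union bound prove (\ref{eq:tail}).
\end{proof}

\subsection{Derivation of the Ellipsoid}

Fix $p\in(0,1)$ and set
\begin{equation}
\nu^2=4\sigma^2\ln\big(6T^2/(1-p)\big).
\label{eq:nu}
\end{equation}
If $\mathcal X(\nu)$ is empty, the whole space is returned. Otherwise, let
\begin{equation}
\hat X=\arg\max_{X\in\mathcal X(\nu)}\log\det X.
\label{eq:maxdet}
\end{equation}
If no feasible matrix is nonsingular, the determinant is taken on the sum of the ranges of the feasible matrices. By convexity, some feasible matrix has this range. The maximizer is unique by strict concavity. Problem (\ref{eq:maxdet}) is a determinant maximization \cite{maxdet} with $O(T^2)$ linear constraints.

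Let $\hat\theta$ be the first column of $\hat X$, and let $\Xi=\hat X-\hat\theta\hat\theta^*$. Then $\Xi\succeq0$, and its first row and column vanish. Put $\phi=\col(\bu_\ini,\bu,\by_\ini)$, and write $\hat\E$ for the expectation over $\theta\sim\CN(\hat\theta,d\,\Xi)$. Define
\begin{equation}
\begin{split}
\by&=F(\hat\theta)\phi,\\
\Sigma&=\hat\E\,(F(\theta)\phi-\by)(F(\theta)\phi-\by)^*+n\nu^2\,\hat\E\,\Gamma(\theta)\Gamma(\theta)^*,\\
\mathcal Y&=\{\by+\sqrt6\,\Sigma^{1/2}v:\norm v\le1\}.
\end{split}
\label{eq:region}
\end{equation}

\begin{thm}
\label{thm:valid}
Let $L_0=n$, and let the true instance lie in $\mathcal I_\F(R)$, for either field. On the event $\nu_0\le\nu$, which has probability at least $p$, we have $\by_0\in\mathcal Y$ for every future input $\bu$.
\end{thm}
\begin{proof}
First-order optimality in (\ref{eq:maxdet}) gives $\tr(\hat X^\dagger X)\le d$ for every feasible $X$. The range of $X$ lies in that of $\hat X$, so $X\preceq d\hat X$. By Lemma~\ref{lm:noise}, $\theta^0\theta^{0*}\preceq d\hat X$. Applying the linear map $\theta\mapsto\theta-a_0\hat\theta$ on both sides gives
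\[
(\theta^0-\hat\theta)(\theta^0-\hat\theta)^*\preceq d\,\Xi .
\]
Thus $\theta^0=\hat\theta+(d\,\Xi)^{1/2}v$ with $\norm v\le1$.

For a polynomial $f(\xi)=\sum_\alpha f_\alpha\xi^\alpha$ and $\xi\sim\CN(0,\mathbb I)$, orthogonality of monomials gives $\E|f(\xi)|^2=\sum_\alpha\alpha!|f_\alpha|^2$. The Cauchy--Schwarz inequality then gives the classical bound $|f(v)|^2\le e^{\norm v^2}\E|f(\xi)|^2$ \cite{janson}. Consequently, every polynomial $f$ in $\theta$ satisfies
\begin{equation}
|f(\theta^0)|^2\le e\,\hat\E|f(\theta)|^2.
\label{eq:fock}
\end{equation}
The prediction error is
\[
\by_0-\by=(F(\theta^0)\phi-\by)-\Gamma(\theta^0)w_\ini .
\]
Apply (\ref{eq:fock}) to $h^*(F(\theta)\phi-\by)$ and to each entry of $h^*\Gamma(\theta)$, and use $\norm{w_\ini}^2\le n\nu^2$. This gives $|h^*(\by_0-\by)|^2\le2e\,h^*\Sigma h\le6\,h^*\Sigma h$ for all $h$, which is equivalent to $\by_0\in\mathcal Y$.
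\end{proof}

\begin{rmk}
\label{rmk:wick}
No sampling is needed to compute $\Sigma$. The entries of $F(\theta)\phi$ are the first $L'$ coefficients of a series $x(z)/a(z)$ with $x$ linear in $\theta$. With hats denoting values at $\hat\theta$, put $\tau=(a-\hat a)/\hat a$ and $\psi=(x-a\hat x/\hat a)/\hat a$. Both are linear in $\theta-\hat\theta$, and $\tau(0)=0$. Moreover, $x/a-\hat x/\hat a=\psi\sum_j(-\tau)^j$.

Let $G_{fg}=\sum_{s,t}\hat\E(f_s\overline{g_t})z_1^sz_2^t$. By Wick's formula \cite{janson}, the entries of the first term of $\Sigma$ are the coefficients with $s,t<L'$ of
\[
\sum_{j=0}^{L'-1}j!\,\big(G_{\psi\psi}G_{\tau\tau}^j+j\,G_{\psi\tau}G_{\tau\psi}G_{\tau\tau}^{j-1}\big).
\]
The columns of $\Gamma$ are handled by taking unit vectors for $\phi$ and adding $\Gamma(\hat\theta)\Gamma(\hat\theta)^*$. This takes polynomially many arithmetic operations. For real data, $\mathcal X(\nu)$ is invariant under conjugation, so $\hat X$, $\by$, and $\Sigma$ are real.
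\end{rmk}

\subsection{Size of the Ellipsoid}

The constraints (\ref{eq:sdp}) involve only a few projections of a noisy residual on each band. The next lemma shows that they control the entire noise-free residual, with the weighting of the output error. Define
\begin{equation}
S(X)=\sum_{k=0}^{T-1}\frac{\E_X|\varepsilon_k^0(\theta)|^2}{q_k},
\end{equation}
where $0/0=0$ and $v/0=\infty$ for $v>0$.

\begin{lm}
\label{lm:res}
If $\nu\ge\nu_0$ and $X\in\mathcal X(\nu)$, then $S(X)\le1248\,nm\ell^2\nu^2$.
\end{lm}
\begin{proof}
\emph{Step 1: removal of the noise.} If $g\in V_I$, then $\overline ag\in V_I'$. Hence
\[
|g^*(aW)|\le\max_{k\in I}|a(\zeta_k)|\,\norm g\,\norm{\Pi_I'W}.
\]
Put $q_I=\max_{k\in I}q_k$. Each $|a(\zeta_k)|^2$ is exponential with mean $q_k$, so
\[
\E_X\max_{k\in I}|a(\zeta_k)|^2\le q_I\int_0^\infty\min\{1,Te^{-t}\}\,dt=\ell q_I .
\]
Since $\varepsilon^0=\varepsilon-aW$, (\ref{eq:sdp}) and (\ref{eq:noise}) yield
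\begin{equation}
\E_X\norm{\Pi_I\varepsilon^0}^2\le2m\nu^2q_I+4m\nu^2\ell q_I\le6m\ell\nu^2q_I.
\label{eq:proj}
\end{equation}

\emph{Step 2: a partition into few bands.} On the unit circle, $\E_X|a(z)|^2$ is a nonzero nonnegative trigonometric polynomial of degree at most $n$. By the Fej\'er--Riesz theorem it equals $|\tilde a(z)|^2$ with $\deg\tilde a\le n$. Give the step from $k$ to $k+1$ the weight
\[
\sum_\lambda\min\{1,|\zeta_{k+1}-\zeta_k|/|\zeta_k-\lambda|\},
\]
where $\lambda$ runs over the at most $2n$ roots of $a^0\tilde a$, with multiplicity.

If $\zeta_k$ is at cyclic index distance $j\ge1$ from a grid point nearest to $\lambda$, then $|\zeta_k-\lambda|\ge\sin(\pi j/T)\ge2j/T$. The corresponding term is at most $\pi/j$. Each root thus contributes at most $1+2\pi\sum_{1\le j\le T/2}1/j\le2\pi\ell$ in total.

Proceeding from $k=0$, form maximal bands whose interior steps have total weight at most $1/4$. Every band except the last, together with its outgoing step, has weight above $1/4$. There are therefore at most $1+16\pi n\ell\le52n\ell$ bands.

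On a non-singleton band with first index $k_0$, neither $a^0$ nor $\tilde a$ vanishes at $\zeta_{k_0}$. Multiplying the ratios of the linear factors along the steps gives
\begin{equation}
|f(\zeta_k)/f(\zeta_{k_0})-1|\le e^{1/4}-1<0.29,\quad f\in\{a^0,\tilde a\}.
\label{eq:flat}
\end{equation}

\emph{Step 3: the projection captures the residual.} From $\varepsilon^0(\theta^0)=0$ we get, on the grid,
\[
a^0\varepsilon^0(\theta)=(ab^0-a^0b)U+(ac^0-a^0c).
\]
The restriction of this vector to $I$ lies in $V_I$. Divide it by $a^0(\zeta_{k_0})$ and use (\ref{eq:flat}). The restriction $\varepsilon_I^0$ is then within $0.29\norm{\varepsilon_I^0}$ of $V_I$, so $\norm{\Pi_I\varepsilon^0}^2\ge0.9\norm{\varepsilon_I^0}^2$. Also by (\ref{eq:flat}), $q_I\le3.4\min_{k\in I}q_k$. With (\ref{eq:proj}), the band contributes at most $24m\ell\nu^2$ to $S(X)$.

For singletons, including those with $q_k=0$, this bound follows directly from (\ref{eq:proj}). Summing over the partition completes the proof.
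\end{proof}

The first column of a feasible $X$ need not itself fit the data, since the set of well-fitting models is not convex. Its prediction is nevertheless accurate.

\begin{lm}
\label{lm:avg}
Let $X\succeq0$ have $X_{11}=1$ and first column $\theta_c$. Suppose that $S(X)\le s^2$ and $\E_X\norm\theta_{ab}^2\le R_1^2$, with $s>0$ and $R_1\ge R$. Put $\rho=4\sqrt{K\ell}\,s$. For all $\bu$, $h$, and $y'\in\C^n$ with $\norm{y'-\by_\ini^0}\le\rho$,
\[
\big|h^*\big(F(\theta_c)\col(\bu_\ini,\bu,y')-\by_0\big)\big|\le\omega_h^\C(2\rho,3\sqrt KR_1).
\]
\end{lm}
\begin{proof}
Take independent $\gamma\sim\CN(0,1)$ and $\xi\sim\CN(0,X-\theta_c\theta_c^*)$. Define
\[
\theta^j=\theta_c+e^{2\pi ij/K}\xi/\gamma,\qquad j=1,\dots,K.
\]
Each $\theta^j$ has first entry one, and $\gamma\theta^j\sim\CN(0,X)$. The map $t\mapsto F(\theta_c+t\xi/\gamma)$ has degree less than $K$. Therefore, for every draw,
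\begin{equation}
F(\theta_c)=\frac1K\sum_{j=1}^KF(\theta^j).
\label{eq:avg}
\end{equation}
It remains to find a draw for which all $K$ models fit the data.

Put $\eta_k^j=\varepsilon_k^0(\theta^j)/a^j(\zeta_k)$ if $q_k>0$. If $q_k=0$, the numerator and denominator vanish almost surely, and we put $\eta_k^j=0$. Then $Y^0-\eta^j$ has zero residual for $\theta^j$. It is thus the transform of an output trajectory of $(a^j,b^j)$ at distance $\norm{\eta^j}$ from $y^{d,0}$.

Fix $j$, and let $s_k$ be the $k$-th term of $S(X)$. The ratio $\eta_k^j$ is unchanged when $\theta^j$ is multiplied by $\gamma$. By Gaussian regression it has the form $\sqrt{s_k}(\alpha_1\gamma_1+\alpha_2\gamma_2)/\gamma_1$, where $|\alpha_1|^2+|\alpha_2|^2=1$ and $\gamma_1,\gamma_2$ are independent $\CN(0,1)$. Hence $|\eta_k^j|^2\le s_kP_k$, where $P_k=1+|\gamma_2/\gamma_1|^2$ satisfies $\Pr(P_k>t)=1/t$ for $t\ge1$.

Let $H=5KT$. The probability that some $P_k$ exceeds $H$ is at most $1/(5K)$. Since $K\le T$, we have $\E\min\{P_k,H\}=1+\ln H\le3\ell$. Markov's inequality gives
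\[
\Pr\big(\norm{\eta^j}^2>15K\ell s^2\big)\le2/(5K).
\]
Since $\Pr(|\gamma|^2<t)\le t$, conditioning on $\xi$ also gives
\[
\Pr\big(\norm{\xi/\gamma}_{ab}^2>5KR_1^2\big)\le1/(5K).
\]
By a union bound, some draw satisfies $\norm{\eta^j}\le\rho$ and $\norm{\theta^j}_{ab}\le(1+\sqrt{5K})R_1\le3\sqrt KR_1$ for every $j$. With the window $y'$, these models give $K$ instances within distance $2\rho$ of the true one. The claim follows from (\ref{eq:avg}).
\end{proof}

\begin{thm}
\label{thm:size}
Under the assumptions and on the event of Theorem~\ref{thm:valid}, for every $\bu$ and $h$,
\begin{equation}
\wid_h\mathcal Y\le10\,\omega_h^\C(\kappa\sigma,\kappa R),
\label{eq:size}
\end{equation}
with $\kappa$ as in (\ref{eq:kappa}). Conversely, fix $\bu$ and $h$, and consider any region with coverage at least $0.9$ on $\mathcal I_\C(\kappa R)$ under complex noise of level $2\kappa\sigma$. At the same instance, its width is at least one tenth of the right-hand side of (\ref{eq:size}) with probability at least $0.4$.
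\end{thm}
\begin{proof}
The converse is Lemma~\ref{lm:low}. For (\ref{eq:size}), set
\begin{gather*}
s^2=1248\,nm\ell^2\nu^2,\qquad\rho=16\sqrt{K\ell dL'}\,s,\\
\Omega=\omega_h^\C(2\rho,9\sqrt{KdL'}R).
\end{gather*}
For a large enough absolute constant $c_0$, we have $\Omega\le\omega_h^\C(\kappa\sigma,\kappa R)$. Fix $y'$ with $\norm{y'-\by_\ini^0}\le\rho$, and let
\[
f(\theta)=h^*\big(F(\theta)\col(\bu_\ini,\bu,y')-\by_0\big).
\]
We first show that
\begin{equation}
\hat\E|f(\theta)|^2\le2\Omega^2.
\label{eq:l2}
\end{equation}

Let $q_k$ refer to $\hat X$. For $\Delta$ in the range of $\Xi$, define the Hermitian form
\[
Q(\Delta)=\frac1{s^2}\sum_{k:\,q_k>0}\frac{|\varepsilon_k^0(\Delta)|^2}{q_k}+\frac{\norm\Delta_{ab}^2}{R^2}.
\]
Suppose that $Q(\Delta)\le Q_0=2dL'$. The matrix
\[
X'=(\hat\theta+\Delta)(\hat\theta+\Delta)^*+\Delta\Delta^*+\Xi
\]
has first column $\hat\theta+\Delta$ and satisfies $\frac12\hat X\preceq X'\preceq2\hat X+3\Delta\Delta^*$. Lemma~\ref{lm:res} gives $S(\hat X)\le s^2$. In particular, if $q_k=0$, then $\varepsilon_k^0$ vanishes on the range of $\hat X$, which contains that of $X'$. Therefore
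\[
S(X')\le(4+6Q_0)s^2\le16dL's^2,\quad\E_{X'}\norm\theta_{ab}^2\le9dL'R^2.
\]
Lemma~\ref{lm:avg} now gives $|f(\hat\theta+\Delta)|\le\Omega$.

If instead $Q(\Delta)>Q_0$, the polynomial $t\mapsto f(\hat\theta+t\Delta)$ has degree at most $L'$ and is bounded by $\Omega$ on the disc $|t|^2\le Q_0/Q(\Delta)$. Apply the maximum principle to the reversed polynomial. In both cases we obtain
\[
|f(\hat\theta+\Delta)|^2\le\Omega^2\big(1+(Q(\Delta)/Q_0)^{L'}\big).
\]
For $\Delta\sim\CN(0,d\,\Xi)$, the variable $Q(\Delta)$ is a nonnegative combination of unit exponential variables. Its mean is at most $2d$, because $\Xi\preceq\hat X$. Minkowski's inequality gives $\E Q^{L'}\le L'!\,(2d)^{L'}\le Q_0^{L'}$, which proves (\ref{eq:l2}).

Note that $\rho\ge n\nu\ge\norm{w_\ini}$, so we may take $y'=\by_\ini$. Since $\hat\E f=f(\hat\theta)$, the first term of $h^*\Sigma h$ is the variance of $f$, and it is at most $2\Omega^2$.

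Next, take $y'=\by_\ini^0\pm\rho v$ for each coordinate vector $v$, and subtract the two polynomials. By (\ref{eq:l2}), $\hat\E\norm{\Gamma(\theta)^*h}^2\le2n\Omega^2/\rho^2$. The second term of $h^*\Sigma h$ is therefore also at most $2\Omega^2$. Finally, $\wid_h\mathcal Y=2\sqrt{6h^*\Sigma h}\le10\,\Omega$.
\end{proof}

\begin{rmk}
The loss in Theorem~\ref{thm:size} is a factor in the noise level and the coefficient bound. It is not a bound on the ratio of widths at equal noise, since the modulus can grow faster than linearly. The competing region may be tailored to the true instance and may use unlimited computation.
\end{rmk}

\section{Near-Minimum Mean-Squared Error Algorithm}

The same constraints give a point predictor that needs neither $\sigma$ nor a regularization weight. The sets $\mathcal X(\nu)$ are compact and increase with $\nu$, and their constraints are continuous in $\nu$. So there is a least $\check\nu$ for which $\mathcal X(\check\nu)$ is nonempty, and it can be located by bisection. Let $\check\theta$ be the first column of the solution of (\ref{eq:maxdet}) at $\check\nu$, and put
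\begin{equation}
\check\by=F(\check\theta)\phi.
\label{eq:pred}
\end{equation}

\begin{thm}
\label{thm:mse}
Let $L_0=n$, let the true instance lie in $\mathcal I_\F(R)$, and let $\kappa$ be as in (\ref{eq:kappa}) for any $p\in(0,1)$. For either field, $\norm{\check\by-\by_0}\le\omega^\C(\kappa\sigma,\kappa R)$ with probability at least $p$. If $\F=\C$, then also
\begin{equation}
\E\norm{\check\by-\by_0}^2\le27\,\mathcal M_\C(\kappa\sigma,\kappa R).
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lm:noise}, $\check\nu\le\nu_0$, so the selected matrix lies in $\mathcal X(\nu_0)$. Put $\kappa_0=8(1248\,Knm\ell^3)^{1/2}$ and $\Lambda=\ln(6T^2)$. For large enough $c_0$, we have $\kappa^2\ge8\Lambda\kappa_0^2$. Lemmas~\ref{lm:res} and~\ref{lm:avg} with $\nu=\nu_0$ give, almost surely,
\[
\norm{\check\by-\by_0}\le\omega^\C(\kappa_0\nu_0,\kappa R).
\]
The first claim follows from (\ref{eq:tail}).

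By (\ref{eq:low}) at noise level $\kappa\sigma$, the squared error is at most
\[
8\,\mathcal M_\C(\kappa\sigma,\kappa R)\exp\big(\nu_0^2/(8\Lambda\sigma^2)\big).
\]
By (\ref{eq:tail}), $\nu_0^2$ is stochastically dominated by $4\sigma^2(\Lambda+t)$ with $t$ unit exponential. Since $\Lambda\ge1$, the last factor has mean at most $2\sqrt e$, and $16\sqrt e<27$.
\end{proof}

The complete procedure is given in Algorithm~\ref{al:1}. All its optimization steps use only the offline record.

\begin{algorithm}[htb]
\caption{Data-driven prediction with band tests}
\label{al:1}
\begin{algorithmic}[1]
\State \textbf{Given:} record $(u^d,y^d)$, bounds $n$ and $R$, noise level $\sigma$, confidence level $p$.
\State Form the projectors $\Pi_I$ from $u^d$.
\State Solve (\ref{eq:maxdet}) at (\ref{eq:nu}) for $(\hat\theta,\Xi)$, and at $\check\nu$ for $\check\theta$.
\State \textbf{Input:} $\bu_\ini$, $\by_\ini$, $\bu$.
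\State Evaluate (\ref{eq:pred}), and evaluate (\ref{eq:region}) by Remark~\ref{rmk:wick}.
\State \textbf{Output:} $\check\by$, $\mathcal Y$.
\end{algorithmic}
\end{algorithm}

\section{Real Systems and Longer Windows}

\subsection{Comparison within the Real Class}

The models built in Lemma~\ref{lm:avg} are complex even for real data. They can be replaced by real ones once the data determine the denominator to a modest relative accuracy.

Let the true instance be real, with $a^0(\zeta_k)\ne0$ for all $k$. For $\Delta=(\Delta a,\Delta b,\Delta c)\in\C^d$ with first entry zero, put
\[
\norm\Delta_J^2=\sum_k|\varepsilon_k^0(\Delta)/a^0(\zeta_k)|^2 .
\]
This is $\sigma^2$ times the Fisher information form of the offline record. Let $\chi\in[0,\infty]$ be the least constant such that $|\Delta a(\zeta_k)/a^0(\zeta_k)|\le\chi\norm\Delta_J$ for all $k$ and $\Delta$. Thus $\sigma\chi$ is the largest relative Cram\'er--Rao standard deviation of $a(\zeta_k)$.

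\begin{prop}
\label{prop:real}
For such an instance, with $L_0=n$ and $8K\chi r\le1$,
\[
\omega_h^\C(r,R)\le e\,\omega_h^\R(10Kr,2KR).
\]
In particular, if $8K\kappa\sigma\chi\le1$, the right-hand side of (\ref{eq:size}) is at most $28\,\omega_h^\R(10K\kappa\sigma,2K\kappa R)$, to which Lemma~\ref{lm:low} applies with $\F=\R$.
\end{prop}
\begin{proof}
Take an instance in $\mathcal I_\C(R)$ within distance $r$, with parameter $\theta^0+\Delta$, transformed output $Y'$, and window $\by_\ini^0+\delta$. Then $\varepsilon^0(\Delta)=(a^0+\Delta a)(Y^0-Y')$. Hence $\norm\Delta_J\le r(1+\chi\norm\Delta_J)$, and so $\norm\Delta_J\le2r$.

Conjugation preserves $\norm\cdot_J$. For real $|t|\le K$, the vector $\Delta_t=\operatorname{Re}\Delta+t\operatorname{Im}\Delta$ therefore has $\norm{\Delta_t}_J\le4Kr$. The denominator $a^{(t)}$ of $\theta^0+\Delta_t$ satisfies $|a^{(t)}|\ge|a^0|/2$ on the grid. Thus $Y^0-\varepsilon^0(\Delta_t)/a^{(t)}$ is the transform of a real trajectory within $8Kr$ of $y^{d,0}$. With the window $\by_\ini^0+\operatorname{Re}\delta+t\operatorname{Im}\delta$, we obtain an instance in $\mathcal I_\R(2KR)$ within distance $10Kr$.

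Its response error in direction $h$ is a polynomial $f(t)$ of degree at most $K$, and $f(i)$ is the error of the complex instance. Bernstein's growth inequality gives
\[
|f(i)|\le\big(K^{-1}+\sqrt{1+K^{-2}}\big)^K\max_{[-K,K]}|f|\le e\max_{[-K,K]}|f|,
\]
which proves the claim.
\end{proof}

\begin{rmk}
Suppose that the noise-free Hankel matrix $\col(U_p,U_f,Y_p^0)$ with horizon one has full row rank and least singular value $s_{\min}$. Parseval's identity gives
\[
\chi\le\frac{\sqrt n}{s_{\min}}\cdot\frac{\max_k|a^0(\zeta_k)|}{\min_k|a^0(\zeta_k)|}.
\]
If $s_{\min}$ grows like $\sqrt T$ and no pole lies on the unit circle, the condition therefore holds at any fixed noise level for large $T$.
\end{rmk}

\subsection{Windows Longer than the Lag Bound}
\label{sec:long}

When $L_0>n$, the window of an instance must itself be a trajectory of $(a,b)$. The modulus is defined with this restriction.

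\begin{prop}
Let $L_0\ge n$ and $T\ge L+n$, and let the true instance lie in $\mathcal I_\F(R)$. A program of the form (\ref{eq:maxdet}) with $2n$ more parameters, solved for the given window, yields an ellipsoid with the following property. With probability at least $p$, for all $\bu$ and $h$, it contains $\by_0$ and has width at most
\[
10\big(\omega_h^\C(\kappa\sigma,\kappa R)+\kappa\sigma\norm h\big).
\]
\end{prop}
\begin{proof}
Start the window at time zero and pad it with zeros to length $T$. For the noise-free padded window, the residuals of (\ref{eq:sys}) vanish except at times $L_0,\dots,L_0+n-1$. Call their values $-x_0,\dots,-x_{n-1}$. The padded window is then a trajectory of a model with one extra input, a unit pulse at time $L_0$, whose numerator is $-x(z)$.

Append $x$ and a second transient polynomial to $\theta$, leaving $\norm\cdot_{ab}$ unchanged. Impose the band constraints for both records. The feasible set remains compact, since $z^{L_0}x(z)$ and the transient occupy disjoint degrees below $T$.

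Let $\Phi(\theta)$ consist of the first $L'$ coefficients of $(x(z)+b(z)\bu(z))/a(z)$. It has degree at most $L'$ in $\theta$, and $\Phi(\theta^0)=\by_0$. Use (\ref{eq:region}) with $\Phi(\theta)$ in place of $F(\theta)\phi$ and without the $\Gamma$ term.

Define $\nu_0$ by (\ref{eq:noise}) for both records. There are $2T(T+1)\le4T^2$ inequalities, and the padded noise has covariance at most $\sigma^2\mathbb I$, so Lemma~\ref{lm:noise} still holds. Coverage follows from (\ref{eq:fock}).

Lemma~\ref{lm:res} applies to each record. Let $S$ be the sum over both, and run the proof of Lemma~\ref{lm:avg} over $2T$ frequencies. Only absolute constants change. Each $\theta^j$ now also has a padded trajectory that differs from the true padded window by a sequence of norm at most $\rho$.

Add $\Phi(\theta^j)$ to this trajectory at times $L_0,\dots,L-1$, and truncate to length $L$. This cancels the pulse and gives a trajectory of $(a^j,b^j)$ with input $\col(\bu_\ini,\bu)$. Its past is within $\rho$ of $\by_\ini^0$, and its future is within $\rho$ of $\Phi(\theta^j)$. Thus Lemma~\ref{lm:avg} holds for $\Phi$ with $\rho\norm h$ added to its bound. The proof of (\ref{eq:l2}) applies with $\Omega+\rho\norm h$ in place of $\Omega$, and the width bound follows.
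\end{proof}

\section{An Analytical Example}
\label{sec:ex}

Consider $y_t=y_{t-1}$ with no input and $n=L_0=L'=1$. Let the noise-free record be the constant $\alpha>0$, and let $\by_\ini^0=\by_0=v$.

First, take the subspace predictor of \cite{yin} with a Page matrix and the true $\Gamma=1$. Then $g=Y_p^{\mathsf T}\by_\ini/\norm{Y_p}^2$, and the variance used there is $\sigma^2(1+2\norm g^2)$. Let $\alpha=\sigma$ and $T\to\infty$. By the law of large numbers, this variance tends to $\sigma^2$, while $Y_fg\to\by_\ini/2$. The coverage tends to $\Pr(|w_\ini-v|\le2\sigma\sqrt{\mu_p})$, where $\mu_p$ is the $p$-quantile of $\chi^2(1)$. This limit vanishes as $|v|/\sigma\to\infty$. The failure comes from the dependence of $g$ on the noise in $Y_p$.

Next, we bound the modulus. Any instance within distance $r$ has a record $\alpha+\eta_t$ with $\norm\eta\le r$ and some pole $\lambda\in\C$. It satisfies $\alpha(1-\lambda^j)=\lambda^j\eta_t-\eta_{t+j}$. For $j\le T/2$, taking norms over $t$ gives
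\[
\alpha\sqrt{T/2}\,|1-\lambda^j|\le(2+|1-\lambda^j|)\,r.
\]
If $r\le\alpha\sqrt T/10$, then $|1-\lambda^j|\le4r/(\alpha\sqrt T)\le0.4$. With $N=\lfloor T/2\rfloor$, we get $|\sum_{j<N}\lambda^j|\ge0.6N$, and hence $|1-\lambda|\le20r/(\alpha T^{3/2})$.

By Theorem~\ref{thm:size}, whenever $\alpha\ge10\kappa\sigma/\sqrt T$, with probability at least $p$ the proposed interval contains $v$ and has length at most
\[
20\kappa\sigma\big(1+10|v|/(\alpha T^{3/2})\big).
\]
This holds for every $R\ge1$, with $\kappa=O(\ln^2T)$ for fixed $p$. The $T^{-3/2}$ accuracy of the pole is thus exploited even when the signal-to-noise ratio per sample tends to zero, which is outside the small-noise regime of \cite{kaviani}.

\section{Conclusions}

For single-output systems with Gaussian output noise and known bounds on the lag and the coefficients, valid prediction ellipsoids can be computed from one open-loop record by convex optimization. When the window equals the lag bound, their widths and the MSE of a companion predictor match instance-wise lower bounds over complex systems, up to constants and the inflation factor $\kappa$.

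The constants have not been optimized, and the method has not been tested numerically. It remains open whether the Cram\'er--Rao condition for the real class and the additive term for longer windows can be removed, and whether a comparable result holds for several coupled outputs.

\end{document}
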